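# Self-Correcting Schrödinger Bridge Matching with Finite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Schrödinger bridge (SB) solvers fit a forward and a backward drift to each other, and every fit is imperfect. We give a concurrent matching algorithm that corrects its own errors, and we prove an end-to-end guarantee for it. The reference dynamics may be nonlinear, with degenerate or state-dependent noise, and no reference bridge is sampled. From any initialization, the path-space relative entropy to the SB contracts linearly to an explicit error floor and stays there. The bound includes Gaussian time stepping, sampling error and the use of a finite model class. It assumes neither log-concavity nor a spectral gap, and the class has to represent only the bridge, not the intermediate iterates. For a class $\mathcal M$ whose one-time marginals have coverage constant $K$, the number of simulations is $K\log|\mathcal M|$ times a polynomial in the other parameters. We also show that no algorithm can lower the exponent of $K$.

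## 1 Introduction

The Schrödinger bridge is the path law that joins two marginals and is closest in relative entropy to a reference process. Iterative proportional fitting (IPF) computes it by repeated time reversal, and neural solvers carry out each reversal by regression (De Bortoli et al., 2021; Vargas et al., 2021).

Three obstacles separate these solvers from the theory of exact IPF. The reference enters only at initialization, so nothing restores it after an error. Each drift is trained on one distribution and then used on another. Finally, the exact iterates have non-Gaussian transitions, with drifts that a finite model need not contain. Iterative Markovian fitting (Shi et al., 2023; Peluchetti, 2023) reintroduces the reference in each round. It does so by sampling reference bridges, which are unavailable for most physical systems.

*Symmetrized Schrödinger Bridge Matching* (Anonymous, n.d.) proposes training the two directions concurrently and matching probability fluxes. Its hypothesis is that gentler, symmetric updates make training stable for finite models and general dynamics. Its convergence analysis, however, concerns exact static projections.

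We prove a form of that hypothesis for a new algorithm, **anchored flux matching** (AFM). Each direction takes a small step toward the other direction and a smaller step toward the reference. The new drift is then fitted as a mixture of fluxes.

**Table 1:** Comparison with the two standard solvers.

| | No reference bridges | Both marginals exact | Path-space bound for a fitted finite model |
|---|---|---|---|
| De Bortoli et al. (2021) | ✓ | ✗ | ✗ |
| Shi et al. (2023) | ✗ | ✓ | ✗ |
| AFM | ✓ | ✗ | ✓ |

We make three contributions.

1. We prove a contraction inequality for the discretized algorithm that requires no smoothness of the learned drifts (Theorem 3.3).
2. We show that flux matching needs only the bridge to be representable. This gives a simulation bound with no regression oracle (Theorem 4.3).
3. For nonlinear small-noise diffusions on the torus, we show that every parameter of the problem except coverage is polynomial, and that the dependence on coverage is optimal (Section 6).

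## 2 Schrödinger Bridge Problem and Anchored Projections

We write $H$ for relative entropy and $\operatorname{osc}=\sup-\inf$. The letters $c,C$ denote positive universal constants.

**Dynamics.** Let $\mathbb X$ be a Polish space with a $\sigma$-finite measure $\mathsf m$, and let $h=T/N$. The state evolves by
$$X_{k+1}=\Phi_k(X_k,W_k),\qquad W_k\in\mathbb R^r,\quad 0\le k<N.$$
Each $\Phi_k$ is measurable. Each $\Phi_k(\cdot,w)$ is a bijection with Jacobian $J_k(\cdot,w)$ relative to $\mathsf m$. We assume
$$|\log J_k(x,w)|\le M(|w|+Mh),\qquad M^2h\le1. \tag{1}$$
For a Stratonovich equation $dX=f\,dt+\sigma\circ dW$, one may take the time-one flow of $hf+\sigma w$. Then (1) asks only for bounded divergences. Second-order systems with noise in the velocity are included.

**Controlled path measures.** Let $\mu,\nu$ be the marginals. We can evaluate, up to normalization, probability densities $\hat\mu,\hat\nu$ that equal or approximate them. The unnormalized versions $\tilde\mu,\tilde\nu$ take values in $[e^{-\Lambda},1]$. Put $\zeta=H(\mu|\hat\mu)+H(\nu|\hat\nu)$.

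A *control* is a measurable map $(k,x)\mapsto a_k(x)\in\mathbb R^r$ with norm at most $M$.

- The forward law $P^a$ starts from $X_0\sim\hat\mu$ and draws $W_k\sim\mathcal N(ha_k(X_k),hI)$.
- The backward law $Q^b$ starts from $X_N\sim\hat\nu$, draws $W_k\sim\mathcal N(hb_k(X_{k+1}),hI)$, and inverts $\Phi_k$.

Relative to $\mathsf m\otimes\mathcal N(0,hI)^{\otimes N}$, their densities are
$$P^a=\hat\mu(X_0)\prod_k e_k(a),\qquad Q^b=\hat\nu(X_N)\prod_kJ_k\,e_k(b),\qquad e_k(u)=e^{u_k\cdot W_k-h|u_k|^2/2}.$$
A *rollout* is one simulation from a chosen time and state to an end of the time interval.

**Schrödinger bridge problem.** The reference is $R=P^0$. The bridge $P^*$ minimizes $H(\cdot|R)$ among laws with $X_0\sim\mu$ and $X_N\sim\nu$. We measure error by
$$\mathcal E(a,b)=H(P^*|P^a)+H(P^*|Q^b).$$
The difficulty of an instance is described by two choices.

- Fix any controls $a^*,b^*$ with $\Delta:=\mathcal E(a^*,b^*)<\infty$. This is the error of representing the bridge by Gaussian steps.
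- Fix functions $\varphi,\psi$ of oscillation at most $D$, and $g\ge0$, such that
$$\mathbb E_R\,e^{\varphi(X_0)+\psi(X_N)}\le1,\qquad H(P^*|R)\le\mu(\varphi)+\nu(\psi)+g. \tag{2}$$
Bounded Schrödinger potentials satisfy (2) with $g=0$.

**An anchoring proposal.** Given $P=P^a$ and $Q=Q^b$, define the finite measures
$$S^+=P^{1-\tau-\gamma}Q^\tau R^\gamma,\qquad S^-=Q^{1-\tau-\gamma}P^\tau R^\gamma. \tag{3}$$
The choice $\tau=1,\gamma=0$ gives the concurrent projections of Anonymous (n.d.). We instead take
$$0<\gamma\le\tau\le\min\Big\{\frac13,\ \frac1{2\Lambda},\ \frac{\sqrt h}{15MT\sqrt r}\Big\}. \tag{4}$$

For $s=(k,x)$, let $\pi_s^+$ be the law of $W_k$ given $X_k=x$ under $S^+$. Let $\pi_s^-$ be its law given $X_{k+1}=x$ under $S^-$. The densities (3) are products of one-step factors. Hence $\pi^+$ gives the forward transitions of $S^+$, and $\pi^-$ gives the backward transitions of $S^-$. They are obtained by reweighting a rollout from $s$ by
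$$\omega^+=\tilde\nu(X_N)^\tau\prod_{j\ge k}\frac{(J_je_j(b))^\tau}{e_j(a)^{\tau+\gamma}},\qquad
\omega^-=\tilde\mu(X_0)^{\tau+\gamma}\prod_{j\le k}\frac{e_j(a)^\tau}{(J_je_j(b))^{\tau+\gamma}}. \tag{5}$$

**Lemma 2.1** (Exact labels). *Under (4), each $\pi_s^\pm$ can be sampled exactly with at most 22 rollouts on average. Moreover, $\mathbb E_{\pi_s^\pm}(e\cdot W)^4\le Ch^2$ for every unit vector $e$.*

Labels are therefore available at every state, including states that neither process currently visits. We write $\bar a(s)$ and $\bar b(s)$ for the means of $W/h$ under $\pi_s^+$ and $\pi_s^-$.

> **Algorithm 1** Anchored matching.
>
> **Input:** arbitrary controls $a^0,b^0$ and training distributions $\xi^\pm$.
>
> For $\ell=0,1,\dots$, in both directions concurrently:
> 1. Form $\pi^\pm$ from $(a^\ell,b^\ell)$.
> 2. Draw $n$ independent pairs $(s,Y)$, with $s\sim\xi^\pm$ and $hY\sim\pi_s^\pm$.
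> 3. Fit $a^{\ell+1}$ to the forward pairs and $b^{\ell+1}$ to the backward pairs.

## 3 Theoretical Analyses on Anchored Projections

Let $\bar P$ start from $\mu$ and use the transitions $\pi^+$. Let $\bar Q$ start from $\nu$ and use $\pi^-$. The affinity $\kappa=\int\sqrt{PQ}\le1$ measures how well the two current processes agree.

**Proposition 3.1** (Contraction). *For all controls $a,b$,*
$$H(P^*|\bar P)+H(P^*|\bar Q)\le(1-\gamma)\,\mathcal E(a,b)+2\tau\log\kappa+2\gamma g+\frac{\gamma^2D^2}{\tau}+\zeta .$$

The contraction is of first order in $\gamma$. When $g=0$, the bias caused by the anchor is of second order.

Next, $\pi^\pm$ must be replaced by Gaussian transitions. Matching the mean minimizes $H(\pi|\cdot)$, but we need to control $H(p|\cdot)$ for an unknown third law $p$. The usual Pythagorean identity says nothing about this direction. The following inequality takes its place.

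**Proposition 3.2** (Gaussian refitting). *Let $p,\pi$ be laws on $\mathbb R^r$, let $|m|,|m^*|\le1$, and put $\theta=m^*-m$. Suppose that $\mathbb E_\pi(e\cdot(y-m))^4\le B$ for every unit vector $e$. Then*
$$H(p|\mathcal N(m,I))\le H(p|\pi)+2H(p|\mathcal N(m^*,I))+\theta\cdot(\mathbb E_\pi y-m)+(B+C)|\theta|^4.$$

Let $\rho^+$ and $\rho^-$ be the laws of $(k,X_k)$ and $(k,X_{k+1})$ under $P^*$, with $k$ uniform on $\{0,\dots,N-1\}$. The fitted controls $a'=a^{\ell+1}$ and $b'=b^{\ell+1}$ affect the analysis through one number:
$$\eta_\ell=T\int(a^*-a')\cdot(\bar a-a')\,d\rho^++T\int(b^*-b')\cdot(\bar b-b')\,d\rho^-. \tag{6}$$

**Theorem 3.3** (Self-correction). *Write $\mathcal E_\ell=\mathcal E(a^\ell,b^\ell)$. For any fitting method, $\mathcal E_\ell\le2\Delta+8M^2T$ and*
$$\mathcal E_{\ell+1}+2\tau\log\frac1{\kappa_\ell}\le(1-\gamma)\mathcal E_\ell+2\gamma g+\frac{\gamma^2D^2}\tau+2\Delta+CM^4Th+\eta_\ell. \tag{7}$$
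*If $\mathbb E\eta_\ell\le\eta$ for all $\ell$, where $\eta\ge0$, then*
$$\mathbb E\,\mathcal E_\ell\le(1-\gamma)^\ell\mathcal E_0+\mathsf F,\qquad
\mathsf F=2g+\frac{\gamma D^2}{\tau}+\frac{2\Delta+CM^4Th+\eta}{\gamma}. \tag{8}$$
*The expected error decreases in every round in which it exceeds $\mathsf F$.*

Summing (7) also bounds the long-run average of $\mathbb E(1-\kappa_\ell)$ by $\gamma\mathsf F/(2\tau)$. Thus each process matches the marginal at its far end, $\hat\nu$ or $\hat\mu$, to a higher order than it matches the bridge.

**Remark 3.4.** The anchor is necessary. On the circle, take $\Phi(x,w)=x+w$, uniform marginals and constant controls $a=b=u$. Then $\bar a=\bar b=(1-\gamma)u$. A constant fitting error $\epsilon$ gives the recursion $u\mapsto(1-\gamma)u+\epsilon$. For $\gamma=0$, every $\epsilon>0$ drives the control to the bound $M$, although the bridge has control zero.

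## 4 Anchored Flux Matching

### 4.1 Fitting by Regression

Let $\hat a,\hat b$ be regression estimates of $\bar a,\bar b$. Take $a',b'$ to be their pointwise projections onto the ball of radius $M$. Write $E^+=|\hat a-\bar a|$ and $E^-=|\hat b-\bar b|$.

**Proposition 4.1.**

*(i) If $\int(E^\pm)^2d\xi^\pm\le\epsilon^2$ and $\int(d\rho^\pm/d\xi^\pm)^2d\xi^\pm\le K$, then $\eta_\ell\le4MT\sqrt K\,\epsilon$.*

*(ii) Let $\xi^+$ be the law of $(k,X_k)$ under $P^{a^\ell}$, and $\xi^-$ that of $(k,X_{k+1})$ under $Q^{b^\ell}$. If $\int e^{E^\pm/\epsilon}d\xi^\pm\le2$, then $\eta_\ell\le2MT(2+\mathcal E_\ell)\,\epsilon$.*

Both conditions are stated on the training distribution. Part (i) needs coverage at single times only, not of paths or endpoint pairs. Part (ii) needs no coverage.

### 4.2 Fitting by Probability Fluxes

Regression requires the model to approximate a new target in every round. Yet (6) can be small even when $a'$ is far from $\bar a$, and flux matching exploits this.

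A *flux class* is a finite set $\mathcal M=\{(\rho^i,u^i)\}$ with $|\mathcal M|\ge2$. Here $\rho^i$ is a probability law on pairs $(k,x)$ and $u^i$ is a control. A model for the two Schrödinger potentials supplies such pairs, since the product of the potentials is a density.

Choose a probability law $\xi$ with $\rho^i\le K\xi$ for all $i$, and put $v^i=d\rho^i/d\xi$. One can always achieve $K\le|\mathcal M|$. If the state space has unit volume, any bound on the densities serves as $K$.

We say that $\mathcal M$ *contains the bridge up to $\beta$* if it has members $(\rho,a^*)$ and $(\rho',b^*)$ with $\rho,\rho'$ within total variation $\beta$ of $\rho^+,\rho^-$. The other members need not obey the dynamics or have the right marginals.

> **Algorithm 2** Flux matching, for one direction.
>
> **Input:** pairs $(s_t,Y_t)_{t\le n}$. Set $\alpha=\sqrt{h\log|\mathcal M|/(KM^2n)}$ and let $q_1$ be uniform on $\mathcal M$.
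>
> For $t=1,\dots,n$:
> 1. Divide total flux by total density: $u_t=\sum_iq_t^iv^iu^i\big/\sum_iq_t^iv^i$, with $0/0=0$.
> 2. Set $G_t^i=v^i(s_t)\,(u^i-u_t)(s_t)\cdot(Y_t-u_t(s_t))$.
> 3. Set $q_{t+1}^i\propto q_t^i\big(1+\alpha G_t^i+\alpha^2(G_t^i)^2\big)$.
>
> **Return** $u_t$ for a uniformly random $t$.

AFM is Algorithm 1 with $\xi^\pm=\xi$ and with Algorithm 2 as its fitting step.

**Proposition 4.2** (Only the bridge must be representable). *If $\mathcal M$ contains the bridge up to $\beta$, then, whatever the current controls,*
$$\mathbb E\,\eta_\ell\le\frac{CMT}{\sqrt h}\Big(\sqrt{\frac{K\log|\mathcal M|}{n}}+\beta\Big).$$

### 4.3 The End-to-End Guarantee

**Theorem 4.3** (Main theorem). *Let $L\ge2$ bound $M,T,r,\Lambda,D$ and $\Delta/h$. Let $0<\delta<1$, and suppose that $g\le\delta$ and $h\le c\,\delta^4L^{-19}$. Set*
$$\tau=\frac{\sqrt h}{15L^{5/2}},\qquad\gamma=\frac{\tau\delta}{L^2},\qquad n=\Big\lceil\frac{CL^4K\log|\mathcal M|}{h\gamma^2\delta^2}\Big\rceil.$$
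*Suppose that $\mathcal M$ contains the bridge up to $c\gamma\delta\sqrt h/L^2$. Then, from any initial controls, AFM satisfies*
$$\mathbb E\big[H(P^*|P^{a^\ell})+H(P^*|Q^{b^\ell})\big]\le6\delta\qquad\text{for every }\ \ell\ge\gamma^{-1}\log(10L^3/\delta).$$
*Each round uses at most $44n$ rollouts on average. If $h$ is of order $\delta^4L^{-19}$, this accuracy is reached with $K\log|\mathcal M|\cdot\operatorname{poly}(L,1/\delta)$ evaluations of the dynamics in expectation.*

## 5 Related Works

Exact Sinkhorn has sublinear rates in great generality (Léger, 2021). Under geometric assumptions it has linear rates with polynomial constants (Chizat et al., 2024). Chen et al. (2023) analyze approximate projections through perturbed marginals, whereas our iterates may leave the Schrödinger family altogether. Gentiloni Silveri et al. (2025) and Kholkin et al. (2024) prove convergence of Markovian fitting schemes with exact projections, and Noble et al. (2026) extend bridge matching to twisted references. We know of no earlier polynomial path-space guarantee for general dynamics that includes a fitted finite model and is uniform in the number of rounds.

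Small mirror-descent steps for Sinkhorn and on path space appear in Karimi et al. (2024), Blessing et al. (2025) and Koshizuka et al. (2026). Tamogashev & Whitammer (2026) train IPF off-policy from unnormalized densities. These are the closest algorithms. The forward–backward likelihood ratio is used by Vargas et al. (2024), and fitting reweighted rollouts is the idea of reward-weighted regression (Peters & Schaal, 2007). On Schrödinger potentials, our anchor acts like the shrinkage in unbalanced scaling (Chizat et al., 2018).

Our analysis also borrows from learning theory. Restart distributions, and errors measured under a comparator, come from Kakade & Langford (2002) and Agarwal et al. (2021). The constant $K$ is a coverability coefficient (Xie et al., 2023). Zhan et al. (2022) use realizability of an optimal density to avoid assumptions on intermediate targets. Algorithm 2 is a specialists algorithm (Freund et al., 1997) with a second-order update (Cesa-Bianchi et al., 2007). Exponential-moment error conditions appear in Yang & Wibisono (2022). The test function behind Proposition 3.2 adapts the dual formula of Honda & Takemura (2010).

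## 6 Results for Small-Noise Dynamics

We test the theory analytically on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with
$$\Phi_k(x,w)=x+hf(x)+\sqrt\lambda\,w,\qquad\mu=\hat\mu\propto e^{-U/\lambda},\qquad\nu=\hat\nu\propto e^{-V/\lambda}, \tag{9}$$
where $0<\lambda\le1$. The drift need not be a gradient, and the marginals may have many well-separated modes.

**Polynomial parameters.** The hypotheses of Theorem 4.3 follow from bounds on the data alone.

**Proposition 6.1.** *Let $L_0\ge2$ bound $d,T,1/T,1/\lambda,\|f\|_{C^3},\|U\|_{C^2}$ and $\|V\|_{C^2}$. For $h\le L_0^{-C}$, one can take $g=0$ and $L=L_0^C$. The one-time densities of the bridge are at most $L_0^{Cd}$.*

For fixed $d$, uniform training states and Proposition 4.1(i) therefore require only inverse-polynomial regression accuracy in $1/\lambda$ and $1/\delta$. Under the condition of Proposition 4.1(ii), the required accuracy and the number of rounds are polynomial in $d$ as well.

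**A lower bound.** Coverage cannot be removed from Theorem 4.3.

**Proposition 6.2.** *For large $d$, there are $2^d$ instances of (9) with common marginals and $L_0\le d^C$ for which the following holds whenever $h\le L_0^{-C}$. Suppose that a randomized procedure evaluates $\Phi$, its inverse or its Jacobian at most $n$ times, and outputs a sequence $(X_0,\dots,X_N)$. If the output law is within total variation $1/2$ of the bridge on every instance, then*
$$n+N+1\ge2^d/3.$$

The fluxes of these bridges form a class with $K\le|\mathcal M|\le2^{d+1}$. With $N=\operatorname{poly}(d)$, Theorem 4.3 uses $2^d\operatorname{poly}(d)$ evaluations. Its factor $K$ therefore cannot be replaced by $K^{1-\epsilon}$ for any $\epsilon>0$.

## 7 Conclusion

Concurrent SB training with finite models is stable once its steps are small, anchored to the reference, and fitted through fluxes. Its errors then remain bounded for all rounds.

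The result has limits. The target is the bridge of the discretized reference, and both marginals are not preserved exactly. The algorithm needs approximate marginal densities and simulation in both directions from chosen states. Algorithm 2 does arithmetic linear in $|\mathcal M|$, although its simulation cost is logarithmic in it. We have not optimized the polynomial exponents.

## References

A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

Anonymous. Symmetrized Schrödinger bridge matching. Manuscript under review, n.d.

D. Blessing et al. Trust region constrained measure transport in path space for stochastic optimal control and inference. *NeurIPS*, 2025.

N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Y. Chen et al. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*, 2023.

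L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.

V. De Bortoli, J. Thornton, J. Heng, A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*, 2021.

Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for iterative Markovian fitting. *NeurIPS*, 2025.

J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. R. Karimi, Y.-P. Hsieh, A. Krause. Sinkhorn flow as mirror flow. *AISTATS*, 2024.

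S. Kholkin et al. Diffusion & adversarial Schrödinger bridges via iterative proportional Markovian fitting. arXiv:2410.02601, 2024.

T. Koshizuka, D. Blessing, M. Zimmer, S. Pokutta, L. Richter. A trust region approach for learning Schrödinger bridges. arXiv:2611.11649, 2026.

F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 2021.

M. Noble, M. Scheid, Y. Janati, E. Moulines, A. Durmus. Twisted Schrödinger bridge matching. arXiv:2607.16987, 2026.

M. Nutz. *Introduction to entropic optimal transport*. Lecture notes, 2021.

S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.

J. Peters, S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.

Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.

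K. Tamogashev, E. S. Whitammer. Data-to-energy stochastic dynamics. *ICLR*, 2026.

F. Vargas, S. Padhy, D. Blessing, N. Nüsken. Transport meets variational inference: controlled Monte Carlo diffusions. *ICLR*, 2024.

F. Vargas, P. Thodoroff, A. Lamacraft, N. Lawrence. Solving Schrödinger bridges via maximum likelihood. *Entropy*, 2021.

T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512, 2022.

W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

# Appendices

## Abbreviation and Notation

| Notation | Usage |
|---|---|
| $P^a,\ Q^b,\ R,\ P^*$ | forward law, backward law, reference, bridge |
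| $\tau,\ \gamma$ | steps toward the other direction and toward the reference |
| $\pi^\pm,\ \bar a,\ \bar b$ | target transitions and their mean controls |
| $\mathcal E,\ \Delta,\ \eta_\ell$ | current error, representation error, fitting residual |
| $M,\ D,\ K$ | control bound, potential oscillation, coverage |

## A Proofs

We repeatedly use the Gibbs inequality
$$\mathbb E_pu\le H(p|\pi)+\log\mathbb E_\pi e^u. \tag{10}$$

### A.1 Lemma 2.1

In a rollout in either direction, write $W_j=hu_j+\sqrt hZ_j$, where $u$ is the control in use and the $Z_j$ are independent standard Gaussians. By (1), each of $|\log J_j|$, $|\log e_j(a)|$ and $|\log e_j(b)|$ is at most
$$M(|W_j|+Mh)\le M\sqrt h\,(|Z_j|+2).$$
Their exponents in (5) have total absolute value at most $5\tau$. The endpoint factor lies in $[e^{-1},1]$. Hence (4) gives
$$e^{-1-\Theta}\le\omega^\pm\le e^\Theta,\qquad\Theta=\frac1{3N\sqrt r}\sum_j(|Z_j|+2).$$
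We have $\mathbb E\Theta\le1$, and $\Theta$ is $1/3$-Lipschitz in $(Z_j)_j$. Jensen's inequality and Gaussian concentration give
$$\mathbb E\omega^\pm\ge e^{-2},\qquad\mathbb Ee^{p\Theta}\le e^{p+p^2/18}\quad(p\ge0).$$

To sample, draw the $Z_j$ independently from the radial density proportional to $\exp(-|z|^2/2+|z|/(3N\sqrt r))$. Accept the resulting rollout with probability $\omega^\pm e^{-\Theta}$. An accepted rollout has exactly the reweighted law. The acceptance probability is $\mathbb E\omega^\pm/\mathbb Ee^\Theta\ge1/22$.

Finally, Cauchy–Schwarz bounds $\mathbb E[\omega^\pm(e\cdot Z_k)^4]/\mathbb E\omega^\pm$ by $C$. Since $|hu_k|\le\sqrt h$, the moment bound follows. ∎

### A.2 Proposition 3.1

Let $s_0$ be the density of the $X_0$-marginal of $S^+$. Then $\bar P=S^+\mu(X_0)/s_0(X_0)$, so
$$H(P^*|\bar P)=(1-\tau-\gamma)H(P^*|P)+\tau H(P^*|Q)+\gamma H(P^*|R)+\int\log\frac{s_0}{\mu}\,d\mu.$$
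By Jensen's inequality, the last term is at most
$$-\gamma\mu(\varphi)+\log\int e^{\gamma\varphi(X_0)}\,dS^+.$$
Factor the integrand as
$$e^{\gamma\varphi}S^+=P^{1-3\tau/2-\gamma}\,\big(\sqrt{PQ}\big)^{\tau}\,\big(Qe^{-2\gamma\psi/\tau}\big)^{\tau/2}\,\big(Re^{\varphi+\psi}\big)^{\gamma}.$$
The four exponents are nonnegative and sum to one. Under $Q$, the state $X_N$ has law $\hat\nu$. Hölder's inequality, (2) and Hoeffding's lemma therefore give
$$\log\int e^{\gamma\varphi}dS^+\le\tau\log\kappa+\frac\tau2\log\hat\nu\big(e^{-2\gamma\psi/\tau}\big)\le\tau\log\kappa-\gamma\hat\nu(\psi)+\frac{\gamma^2D^2}{4\tau}.$$
By (2) and Pinsker's inequality,
$$\gamma\big[H(P^*|R)-\mu(\varphi)-\hat\nu(\psi)\big]\le\gamma g+\gamma D\sqrt{H(\nu|\hat\nu)/2}\le\gamma g+\frac{\gamma^2D^2}{4\tau}+\frac\tau2H(\nu|\hat\nu).$$
Combining these bounds,
$$H(P^*|\bar P)\le(1-\tau-\gamma)H(P^*|P)+\tau H(P^*|Q)+\tau\log\kappa+\gamma g+\frac{\gamma^2D^2}{2\tau}+H(\nu|\hat\nu).$$
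The same argument applies to $\bar Q$, with $(P,\mu,\varphi,X_0)$ and $(Q,\nu,\psi,X_N)$ exchanged. In the sum of the two inequalities, the terms $\pm\tau H(P^*|P)$ and $\pm\tau H(P^*|Q)$ cancel. ∎

### A.3 Proposition 3.2

We may assume that the right-hand side is finite. Put
$$x=\theta\cdot(y-m),\qquad F(x)=1+x+x^4,\qquad H_*=H(p|\mathcal N(m^*,I)).$$
The polynomial $F$ is bounded below by a positive constant. The log-ratio of the two Gaussian densities gives
$$H(p|\mathcal N(m,I))=H_*+\mathbb E_px-|\theta|^2/2. \tag{11}$$

Split $x=\log F+(x-\log F)$ and apply (10) to each part:
$$\mathbb E_px\le H(p|\pi)+\log\mathbb E_\pi F+H_*+\log\mathbb E_{\mathcal N(m^*,I)}\frac{e^x}{F}. \tag{12}$$
The first logarithm is at most $\theta\cdot(\mathbb E_\pi y-m)+B|\theta|^4$.

For the second, Taylor expansion at zero and the lower bound on $F$ show that, for all real $x$,
$$e^x/F(x)\le1+x^2/2-x^3/3+Cx^4e^{|x|}.$$
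Under $\mathcal N(m^*,I)$ we have $x\sim\mathcal N(|\theta|^2,|\theta|^2)$, with $|\theta|\le2$. Thus $\mathbb Ex^2=|\theta|^2+|\theta|^4$, $\mathbb Ex^3\ge0$ and $\mathbb Ex^4e^{|x|}\le C|\theta|^4$. The second logarithm is therefore at most $|\theta|^2/2+C|\theta|^4$. Substituting (12) into (11) finishes the proof. ∎

### A.4 Theorem 3.3

Let $p_k$ be the law of $W_k/\sqrt h$ under $P^*$, conditional on $X_0,W_0,\dots,W_{k-1}$. By the chain rule, every control $u$ satisfies
$$H(P^*|P^u)=H(\mu|\hat\mu)+\sum_k\mathbb E_{P^*}H\big(p_k\,\big|\,\mathcal N(\sqrt h\,u_k(X_k),I)\big). \tag{13}$$

Apply Proposition 3.2 with $p=p_k$, $m=\sqrt h\,a_k'(X_k)$ and $m^*=\sqrt h\,a_k^*(X_k)$. Take $\pi$ to be $\pi^+_{(k,X_k)}$ rescaled by $h^{-1/2}$. Lemma 2.1 gives $B\le C$, and $|\theta|^4\le16M^4h^2$. The expectations of the terms $H(p_k|\pi)$ sum to $H(P^*|\bar P)$.

Doing the same backward in time and adding, we obtain
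$$\mathcal E_{\ell+1}-\zeta\le H(P^*|\bar P)+H(P^*|\bar Q)+2(\Delta-\zeta)+\eta_\ell+CM^4Th.$$
Proposition 3.1 now gives (7). Since $\kappa_\ell\le1$, it follows that $\mathbb E\mathcal E_{\ell+1}\le(1-\gamma)\mathbb E\mathcal E_\ell+\gamma\mathsf F$. This proves (8) and the monotonicity statement.

It remains to prove the uniform bound. If $p$ has mean $m_p$, then
$$H(p|\mathcal N(m,I))=H(p|\mathcal N(m_p,I))+\tfrac12|m-m_p|^2\le2H(p|\mathcal N(m^*,I))+|m-m^*|^2.$$
Using this in (13) and in its backward version gives $\mathcal E_\ell\le2\Delta+8M^2T$. ∎

### A.5 Proposition 4.1

Since $|a^*|\le M$, the projection property gives $(a^*-a')\cdot(\hat a-a')\le0$. Hence
$$(a^*-a')\cdot(\bar a-a')\le(a^*-a')\cdot(\bar a-\hat a)\le2ME^+,$$
and likewise in the backward direction.

In case (i), Cauchy–Schwarz gives $\int E^\pm d\rho^\pm\le\sqrt K\epsilon$. In case (ii), (10) and data processing give
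$$\int E^+d\rho^+\le\epsilon\big(\log2+H(\rho^+|\xi^+)\big)\le\epsilon\big(1+H(P^*|P^{a^\ell})\big).$$
The backward bound is the same with $Q^{b^\ell}$. Substitute these bounds into (6). ∎

### A.6 Proposition 4.2

Consider the forward direction, and let $i_*$ index the member with control $a^*$ from the hypothesis. Each $u_t$ is bounded by $M$. The definition of $u_t$ gives the identity
$$\sum_iq_t^iG_t^i=0.$$
Let $\Sigma=\sum_i\prod_{t\le n}\big(1+\alpha G_t^i+\alpha^2(G_t^i)^2\big)$. By this identity and telescoping,
$$\log\Sigma\le\log|\mathcal M|+\alpha^2\sum_{t,i}q_t^i(G_t^i)^2.$$

We also have $\log(1+x+x^2)\ge x-x^2$ for every real $x$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$ it follows from $1+x+x^2\ge3/4$. Keeping only the term $i_*$ in $\Sigma$, we get
$$\sum_tG_t^{i_*}\le\frac{\log|\mathcal M|}{\alpha}+\alpha\sum_t\Big((G_t^{i_*})^2+\sum_iq_t^i(G_t^i)^2\Big). \tag{14}$$

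Condition on the samples before time $t$. Lemma 2.1 and $\int(v^i)^2d\xi\le K$ give $\mathbb E(G_t^i)^2\le CKM^2/h$ for every $i$. Moreover,
$$\mathbb EG_t^{i_*}=\int(a^*-u_t)\cdot(\bar a-u_t)\,d\rho^{i_*}.$$
Take expectations in (14) and divide by $n$. With the stated $\alpha$,
$$\mathbb E\int(a^*-a')\cdot(\bar a-a')\,d\rho^{i_*}\le CM\sqrt{\frac{K\log|\mathcal M|}{hn}}.$$
By Lemma 2.1 the integrand is bounded by $CM/\sqrt h$. Replacing $\rho^{i_*}$ by $\rho^+$ therefore costs at most $CM\beta/\sqrt h$. The backward direction is identical. ∎

### A.7 Theorem 4.3

The chosen steps satisfy (4), and $\gamma D^2/\tau\le\delta$. The discretization term satisfies
$$\frac{2\Delta+CM^4Th}{\gamma}\le\frac{CL^{19/2}\sqrt h}{\delta}\le\delta.$$
Proposition 4.2 and the choices of $n$ and $\beta$ give $\mathbb E\eta_\ell\le\gamma\delta$. Hence $\mathsf F\le5\delta$. Since $\mathcal E_0\le10L^3$, the first term of (8) is at most $\delta$ for the stated $\ell$.

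Lemma 2.1 gives the rollout count. Each rollout has at most $N=T/h$ steps. ∎

### A.8 Proposition 6.1

Here $\mathrm{poly}$ denotes a quantity bounded by $L_0^C$. For small $h$, the map $F=\mathrm{id}+hf$ is a diffeomorphism, and $J=\det\nabla F$ satisfies $|\log J|\le\mathrm{poly}\cdot h$. Also $\Lambda\le\mathrm{poly}$.

**The potentials.** The reference has a positive continuous transition density on a compact space. The bridge therefore has bounded Schrödinger potentials (Nutz, 2021), so that
$$P^*=R\,\frac{\Psi_N(X_N)}{\Psi_0(X_0)},\qquad\Psi_0\hat\Psi_0=\mu,\qquad\Psi_N\hat\Psi_N=\nu. \tag{15}$$
With $\mathsf G$ denoting convolution with $\mathcal N(0,\lambda hI)$, the factors satisfy
$$\Psi_k=(\mathsf G\Psi_{k+1})\circ F,\qquad\hat\Psi_{k+1}=\mathsf G\big[(\hat\Psi_k/J)\circ F^{-1}\big].$$
These equations and (15) show that all the factors are $C^2$.

Consider the two sequences $\chi_j=\Psi_j$ and $\chi_j=(\hat\Psi_{N-j}/J)\circ F^{-1}$. Both solve a recursion
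$$\chi_j=e^{hv}\,(\mathsf G\chi_{j+1})\circ(\mathrm{id}+h\tilde f).$$
In the first, $\tilde f=f$ and $v=0$. In the second, $\tilde f=(F^{-1}-\mathrm{id})/h$ and $v=h^{-1}\log\det\nabla F^{-1}$. In both, the $C^2$ norms of $\tilde f$ and $v$ are $\mathrm{poly}$. Let $\Omega$ be the larger of the two values of $\operatorname{osc}\log\chi_N$.

**A derivative formula.** Let $Y_j=x$ and $Y_{i+1}=Y_i+h\tilde f(Y_i)+\sqrt{\lambda h}\,Z_i$. Fix a unit vector $e$ and numbers $\theta_i\in[0,1]$ with $\theta_j=1$ and $|\theta_{i+1}-\theta_i|\le1/N$. Shifting each $Y_i$ by $s\theta_ie$ gives $\chi_j(x+se)=\mathbb E\exp A(s)$, where
$$A(s)=\log\chi_N(Y_N+s\theta_Ne)+\sum_{i=j}^{N-1}\Big[hv(Y_i+s\theta_ie)-\sqrt h\,z_i(s)\cdot Z_i-\tfrac h2|z_i(s)|^2\Big],$$
$$z_i(s)=\lambda^{-1/2}\Big[\frac{s(\theta_{i+1}-\theta_i)}h\,e-\tilde f(Y_i+s\theta_ie)+\tilde f(Y_i)\Big].$$
Let a tilde on $\mathbb E$ and $\operatorname{Var}$ denote the law tilted by $\exp A(0)$. Then
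$$\partial_e\log\chi_j=\tilde{\mathbb E}A'(0),\qquad\partial_e^2\log\chi_j=\tilde{\mathbb E}A''(0)+\widetilde{\operatorname{Var}}\,A'(0). \tag{16}$$

Apart from the terminal term, each of $A'(0)$ and $A''(0)$ is a quantity bounded by $\mathrm{poly}$ plus a martingale. The martingales have predictable coefficients bounded by $\mathrm{poly}\cdot\sqrt h$, so they are sub-Gaussian with variance proxy $\mathrm{poly}$. The tilt has density at most $e^{\Omega+\mathrm{poly}}$. Integrating the tail bound shows that their second moments under the tilt are at most $\mathrm{poly}\cdot(1+\Omega)$.

**Closing the estimate.** First take $j=0$ and $\theta_i=1-i/N$. The terminal term does not depend on $s$, and (16) gives
$$\|\nabla\log\chi_0\|_\infty^2+\|\nabla^2\log\chi_0\|_\infty\le\mathrm{poly}\cdot(1+\Omega).$$
The boundary conditions in (15) express each $\chi_N$ through the other sequence's $\chi_0$. Since the torus has diameter at most $\sqrt d$, they imply $\Omega\le\mathrm{poly}\cdot\sqrt{1+\Omega}$. Thus $\Omega\le\mathrm{poly}$.

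The same conditions now bound the first two derivatives of each $\log\chi_N$ by $\mathrm{poly}$. Taking $\theta_i\equiv1$ in (16) extends this bound to every $\log\chi_j$. In particular, (2) holds with $\varphi=-\log\Psi_0$, $\psi=\log\Psi_N$, $D\le\mathrm{poly}$ and $g=0$.

**The representation error.** In either direction, the conditional law of $z=W_k/\sqrt h$ under $P^*$ has density proportional to
$$e^{-|z|^2/2}\,\chi(y\pm\sqrt{\lambda h}\,z).$$
Forward, the sign is $+$ and $(\chi,y)=(\Psi_{k+1},F(X_k))$. Backward, the sign is $-$ and $(\chi,y)=((\hat\Psi_k/J)\circ F^{-1},X_{k+1})$.

Choose the corresponding control, $a^*$ or $b^*$, to be $\pm\sqrt\lambda\,\nabla\log\chi(y)$. It is bounded by some $M\le\mathrm{poly}$, which we enlarge so that (1) holds. The Gaussian logarithmic Sobolev inequality bounds the conditional relative entropy by
$$\tfrac12\lambda^2h^2\,\|\nabla^2\log\chi\|_\infty^2\,\mathbb E|z|^2.$$
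Integration by parts gives $\mathbb E|z|^2\le2d+\lambda h\|\nabla\log\chi\|_\infty^2$. Summing over $k$ yields $\Delta\le\mathrm{poly}\cdot h$.

Finally, the one-time density $\Psi_k\hat\Psi_k$ has a $\mathrm{poly}$-Lipschitz logarithm. Integrating over a cube of side $1/\mathrm{poly}$ around its maximum bounds it by $\mathrm{poly}^d$. ∎

### A.9 Proposition 6.2

Take $T=1$, $\lambda=d^{-2}$, $U=\sum_i\sin^2(\pi x_i)$ and $V=\sum_i\cos^2(\pi x_i)$. Fix a smooth radial function $0\le\chi\le1$ that equals one for $|x|\le1/16$ and vanishes for $|x|\ge1/8$. For $\sigma\in\{\pm1\}^d$, put
$$f_\sigma(x)=\tfrac12\,\chi(x-\sigma/4)\,\sigma.$$
The balls $B_\sigma$ of radius $1/8$ about $\sigma/4$ are disjoint, and $f_\sigma$ vanishes outside $B_\sigma$.

**The bridge visits $B_\sigma$.** Let $c_0$ be a small constant. As $d\to\infty$, with probability tending to one the endpoints $x,y$ lie within $c_0$ of $0$ and of $(\frac12,\dots,\frac12)$, respectively. Fix such endpoints. Lift $x$ near $0$, and lift $y$ to the point $y_\sigma$ near $\sigma/2$.

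Let $r_\sigma$ and $r_0$ be the $N$-step transition densities for the drifts $f_\sigma$ and $0$. Let $\phi$ be the density of $\mathcal N(0,\lambda I)$ at $y_\sigma-x$. Summing over lifts, one coordinate at a time, gives
$$r_0(x,y)\le3^d\,e^{2c_0\sqrt d/\lambda}\,\phi.$$
Jensen's inequality under the Gaussian bridge from $x$ to $y_\sigma$ gives
$$\lambda\log\frac{r_\sigma(x,y)}\phi\ge\sum_k\mathbb E\Big[f_\sigma(X_k)\cdot(X_{k+1}-X_k)-\tfrac h2|f_\sigma(X_k)|^2\Big]. \tag{17}$$

Under this Gaussian bridge,
$$\mathbb E[X_{k+1}-X_k\mid X_k]=h(\sigma/2+\epsilon_k),\qquad\mathbb E|\epsilon_k|\le2c_0+\sqrt{\lambda d/(1-kh)}.$$
The right-hand side of (17) is therefore at least
$$\frac d8\,h\sum_k\mathbb E\chi(X_k-\sigma/4)-C\sqrt d\,(c_0+d^{-1/2}).$$
When $|kh-\frac12|\le1/(16\sqrt d)$, we have $\chi(X_k-\sigma/4)=1$ with probability at least $1/2$. The first term is thus at least $\sqrt d/160$. For small $c_0$, we conclude that
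$$r_0/r_\sigma\le3^d\,e^{-c\sqrt d/\lambda}\longrightarrow0.$$

Paths that avoid $B_\sigma$ have the same density under the two drifts. Moreover, $P^*$ and $R$ have the same conditional law given the endpoints. The conditional probability of avoiding $B_\sigma$ is hence at most $r_0/r_\sigma$. So the bridge visits $B_\sigma$ with probability at least $5/6$ for large $d$.

**Finding the ball.** By accuracy, the procedure's output on instance $\sigma$ visits $B_\sigma$ with probability at least $1/3$. Couple this run with a run on the drift $0$. The two runs agree until a query touches $B_\sigma$. For an inverse query at $(y,w)$, this means that $y-\sqrt\lambda w\in B_\sigma$.

Consequently, for every $\sigma$, the queries or the output of the zero-drift run touch $B_\sigma$ with probability at least $1/3$. That run touches at most $n+N+1$ of the disjoint balls. Summing over $\sigma$ gives $n+N+1\ge2^d/3$. ∎
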